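# A dichotomy for scheduling equal-length jobs with release times, due dates and processing set restrictions on a fixed number of uniform parallel batch machines

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study equal-length jobs with release times and due dates on a fixed number of uniform parallel batch machines with finite capacities, when the processing sets come from a fixed family. If the members of the family are pairwise disjoint, we minimize maximum tardiness cost, total tardiness, weighted number of tardy jobs and total weighted completion time in polynomial time, with speeds and capacities given in the input. For every other family, and every fixed choice of rational speeds and finite capacities, deciding whether all due dates can be met is strongly NP-complete. On two identical machines of capacity one with inclusive processing sets, hardness already holds for jobs of length 2 and integer dates.

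## 1. Introduction

An instance consists of jobs $\mathcal J=\{1,\dots,n\}$ of a common length $p>0$ and machines $M_1,\dots,M_m$. Job $j$ has a *release time* $r_j\ge 0$, a *due date* $d_j$, a *weight* $w_j\ge0$ and a *processing set* $\mathcal M_j$ of machines on which it may run. Machine $M_i$ has a *speed* $v_i>0$ and a positive integer *capacity* $K_i$. It processes one *batch* of at most $K_i$ jobs at a time, without interruption, and each batch takes time $q_i=p/v_i$. A batch cannot start until all its jobs are released. All data are rational.

Write $S_j$ and $C_j$ for the start and completion times of job $j$, and $T_j=\max\{C_j-d_j,0\}$ for its tardiness. Put $U_j=1$ if $T_j>0$, and $U_j=0$ otherwise. A schedule is *on time* if every job runs within its *window* $[r_j,d_j]$. We consider the objectives $\sum T_j$, $\sum w_jU_j$, $\sum w_jC_j$ and $\max f_j(T_j)$, where the $f_j$ are non-decreasing and computable in polynomial time.

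Li [1] solved all these problems for equal release times. For unequal release times he solved the makespan problem and left the other objectives for future work. His algorithms accept arbitrary processing sets.

In a given plant, the machines and the possible processing sets stay the same while the jobs change. We therefore ask: *which plants can handle release times and due dates together?* Formally, fix $m$ and a family $\mathcal F$ of nonempty sets of machines. In the notation of [2], the problem with objective $\gamma$ is

$$Qm\,|\,r_j,\ p_j=p,\ d_j,\ \mathcal M_j\in\mathcal F,\ p\text{-}batch,\ K_i\,|\,\gamma .$$

We answer the question for maximum tardiness, $\sum T_j$ and $\sum w_jU_j$. Unless P = NP, these problems are polynomial exactly when the members of $\mathcal F$ are pairwise disjoint. Speeds and capacities do not affect the boundary. The smallest hard family is $\{\{M_1\},\{M_1,M_2\}\}$, which is *inclusive*, that is, totally ordered by inclusion.

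Section 2 describes earlier work. Section 3 treats disjoint families and gives algorithms using $n^{O(m)}$ operations for all four objectives. Section 4 proves that the existence of an on-time schedule is strongly NP-complete for every other family, and then reduces the job length to 2 for two identical machines of capacity one. Section 5 lists the remaining questions.

## 2. Literature Review

We begin with processing set restrictions. The makespan algorithm of [1] extends that of Lee et al. [3] for unit capacities. Later work on this model adds job sizes but keeps the makespan objective [4]. Brucker et al. [5] solved $P\,|\,r_j,p_j=1,\mathcal M_j\,|\,\gamma$ with integer dates for $\gamma=\sum w_jT_j$ and $\gamma=\sum w_jU_j$. When every job exactly fills its window, Arkin and Silverberg [6] proved NP-hardness and gave an $O(mn^{m+1})$ algorithm. Hermelin et al. [7] showed that the weighted version of that problem is W[1]-hard in $m$. These hardness results need an unbounded number of machines.

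Without processing set restrictions, Simons [8] found on-time schedules for equal-length jobs on identical machines in polynomial time. Condotta et al. [9] did so for identical batch machines. Baptiste developed dynamic programs for sum objectives on a fixed number of identical machines [10] and on one batch machine [11]. Baptiste et al. [12] solved $Pm\,|\,r_j,p_j=p\,|\sum w_jU_j$, and Heeger and Molter [13] showed that even its unweighted version is W[2]-hard in $m$. For uniform machines with release times, Dessouky et al. [14] minimized the makespan and, for fixed $m$, the total completion time. See [15] for a survey. We know of no earlier polynomial algorithm even for $Q2\,|\,r_j,p_j=p\,|\max T_j$ with arbitrary speeds.

Section 3 takes from [10–12] the candidate start times, the exchange condition on costs, and the idea of splitting a schedule at its job of lowest priority. With different speeds, one batch can run strictly inside the time interval of another, and the usual split fails. Lemma 3 is the new step that overcomes this.

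Section 4 transmits information through nested windows and small delays, as Elffers and de Weerdt [16] did for one machine with two job lengths. Forcing monotone delays by counting jobs also appears in [13].

## 3. Disjoint processing sets

Suppose that the members of $\mathcal F$ are pairwise disjoint. Each member then defines an independent instance, so we may assume that every job can use every machine.

We solve a more general problem. Job $j$ is either *rejected* at cost $\rho_j\in[0,\infty]$, or *accepted* at cost $g_j(C_j)\in[0,\infty]$. The total cost is to be minimized. The functions $g_j$ are non-decreasing and satisfy

$$g_j(t)+g_k(t')\le g_j(t')+g_k(t)\qquad (j<k,\ t\le t').\tag{1}$$

This covers the three sum objectives.

- For $\sum w_jC_j$, number the jobs by non-increasing weight, and take $g_j(t)=w_jt$ and $\rho_j=\infty$.
- For $\sum T_j$, number them by non-decreasing due date, and take $g_j(t)=\max\{t-d_j,0\}$ and $\rho_j=\infty$.
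- For $\sum w_jU_j$, number them by non-decreasing due date. Take $\rho_j=w_j$, with $g_j(t)=0$ for $t\le d_j$ and $g_j(t)=\infty$ otherwise. Rejected jobs are processed at the end.

Let $\Theta_i=\{r_j+lq_i: j\in\mathcal J,\ l=0,\dots,n-1\}$, and write $[k]=\{1,\dots,k\}$.

**Lemma 1.** *There is an optimal schedule in which every batch on $M_i$ starts at a time in $\Theta_i$ and the following holds. If $j<k$ are accepted and $\max\{r_j,r_k\}\le\min\{S_j,S_k\}$, then $(C_j,S_j)\le(C_k,S_k)$ lexicographically.*

*Proof.* Start every batch of an optimal schedule as early as possible. This gives the first property. If $j<k$ violate the second, exchange them, keeping the times of all batches. Release times are respected, and by (1) the cost does not increase. Rank the pairs (completion time, start time) of the batches lexicographically. Each exchange increases the sum of $j\cdot\operatorname{rank}(C_j,S_j)$ over the accepted jobs, so the process ends. □

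Fix such a schedule $\Sigma$, with no empty batches. A batch $\beta$ starts at $s_\beta$ and ends at $e_\beta$. It is *active* at time $t$ if $s_\beta\le t<e_\beta$.

A *box* is a set of the form $\{j\in\mathcal J: k\le j\le k',\ r_j\le t\}$. With each batch we associate two boxes, which may contain rejected jobs:

$$V_\beta=\{j: j\le\max\beta,\ r_j\le s_\beta\},\qquad W_\beta=\{j\in V_\beta: j\ge\min\beta\}.$$

Thus $\beta\subseteq W_\beta\subseteq V_\beta$.

**Lemma 2.** *Let $j\in V_\beta$ be accepted. If $S_j\ge s_\beta$, then $C_j\le e_\beta$. If $S_j>s_\beta$, then $C_j<e_\beta$ and $j\notin W_\beta$.*

*Proof.* We may assume that $j\notin\beta$ and $S_j\ge s_\beta$. Lemma 1, applied to $j$ and $\max\beta$, gives $(C_j,S_j)\le(e_\beta,s_\beta)$. Both inequalities follow. If $j\in W_\beta$, then Lemma 1 applied to $\min\beta$ and $j$ gives $e_\beta\le C_j$, which is impossible when $S_j>s_\beta$. □

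For $t\ge s_\beta$, put $Z_\beta(t)=V_\beta$ if all accepted jobs of $V_\beta$ start by time $t$, and $Z_\beta(t)=W_\beta$ otherwise. Define

$$X(t)=\bigcup_{\beta:\ s_\beta\le t}Z_\beta(t),\qquad X(-\infty)=\emptyset,\qquad X(+\infty)=\mathcal J .$$

These sets grow with $t$. By Lemma 2,

$$\text{an accepted job } j \text{ lies in } X(t) \text{ if and only if } S_j\le t.\tag{2}$$

Call $(t,k)$ *simple* if $X(t)\cap[k]$ is a union of at most $m$ boxes. In that case $(t,k')$ is simple for all $k'\le k$. The next lemma finds a simple pair during every batch.

**Lemma 3.** *For every batch $\beta$ there is a time $t\in[s_\beta,e_\beta)$ such that $(t,\max\beta)$ is simple.*

*Proof.* Put $\beta_0=\beta$. Given $\beta_l$, take an accepted job of $V_{\beta_l}$ with the latest start time. If it starts at $s_{\beta_l}$, stop. Otherwise call it $j_{l+1}$ and let $\beta_{l+1}$ be its batch.

Along this sequence the start times strictly increase, and by Lemma 2 the end times strictly decrease. Let $t$ be the start time of its last batch. Every $\beta_l$ is active at $t$, and $Z_{\beta_l}(t)=V_{\beta_l}$.

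We claim that for every batch $\alpha$ with $e_\alpha\le t$, the set $V_\alpha\cap[\max\beta]$ lies in some $V_{\beta_l}$. If $s_\alpha\le s_{\beta_0}$, take $l=0$. Otherwise choose $l\ge1$ with $s_{\beta_{l-1}}<s_\alpha\le s_{\beta_l}$.

Suppose that $j_l\le\max\alpha$. Then $j_l\in V_\alpha$, because $r_{j_l}\le s_{\beta_{l-1}}$. Lemma 2 gives $e_\alpha\ge C_{j_l}=e_{\beta_l}>t$, a contradiction. Hence $\max\alpha<j_l\le\max\beta_l$, and so $V_\alpha\subseteq V_{\beta_l}$. This proves the claim.

It follows that $X(t)\cap[\max\beta]$ is the union of the boxes $Z_\alpha(t)\cap[\max\beta]$ over the batches $\alpha$ active at $t$. There are at most $m$ of them. □

A *position* on $M_i$ is a pair $(s,c)$ with $s\in\Theta_i$ and $c\in[\min\{K_i,n\}]$. Write $(s,c)\prec(s',c')$ if either $s+q_i\le s'$, or $s=s'$ and $c<c'$. This is a strict partial order, and its chains describe non-overlapping batches that respect the capacity. In $\Sigma$, give the $c$-th smallest job of batch $\beta$ the position $(s_\beta,c)$.

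A *segment* is a set $(X(t_2)\setminus X(t_1))\cap[k]$ such that $t_1\le t_2$ and both $(t_1,k)$ and $(t_2,k)$ are simple. Infinite times are allowed, so $\emptyset$ and $\mathcal J$ are segments.

**Lemma 4.** *Let $Y$ be a nonempty segment and $k=\max Y$. Then $Y\setminus\{k\}$ is a disjoint union of segments $Y_1,Y_2$ such that, on each machine, the positions of the accepted jobs of $Y_1$, $\{k\}$ and $Y_2$ occur in this order.*

*Proof.* Lowering the index in the definition of $Y$ if necessary, write $Y=(X(t_2)\setminus X(t_1))\cap[k]$ with both pairs simple. If $k$ is rejected, take $Y_1=Y\cap[k-1]$ and $Y_2=\emptyset$.

Otherwise let $\beta$ be the batch of $k$. By (2), $t_1<s_\beta\le t_2$. Take $t$ from Lemma 3 and put $t'=\min\{t,t_2\}$. Then $(t',k)$ is simple and $\beta$ is active at $t'$. Let

$$Y_1=(X(t')\setminus X(t_1))\cap[k-1],\qquad Y_2=(X(t_2)\setminus X(t'))\cap[k-1].$$

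Accepted jobs of $Y_1$ start by $t'$, and those of $Y_2$ start after $t'$. On the machine of $k$, a job of $Y_1$ therefore lies in an earlier batch or in $\beta$ itself. In the latter case it precedes $k$ because its index is smaller. □

The algorithm does not know the segments. However, all of them belong to the family $\mathcal Y$ of sets $X'\setminus X''$ in which $X'$ and $X''$ are unions of at most $m$ boxes.

Add a least element $\bot$ and a greatest element $\top$ to the order on each machine. A *profile* is a vector with one element of this extended order for each machine. Profiles are compared componentwise. The following procedure computes a value $F(Y,x,y)$ for all $Y\in\mathcal Y$ and all profiles $x\preceq y$.

**SplitJobs:**

Step 1. Set $F(\emptyset,x,y)=0$. Let $F(\{k\},x,y)$ be the minimum of $\rho_k$ and the values $g_k(s+q_i)$, over all machines $M_i$ and positions $(s,c)$ on $M_i$ with $s\ge r_k$ and $x_i\prec(s,c)\preceq y_i$.

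Step 2. Treat the other sets $Y\in\mathcal Y$ by increasing size. With $k=\max Y$, set

$$F(Y,x,y)=\min\big\{F(Y_1,x,z)+F(\{k\},z,z')+F(Y_2,z',y)\big\}.$$

The minimum is over all disjoint $Y_1,Y_2\in\mathcal Y$ with union $Y\setminus\{k\}$, and all profiles with $x\preceq z\preceq z'\preceq y$.

Step 3. Return $F(\mathcal J,(\bot,\dots,\bot),(\top,\dots,\top))$, and recover a schedule by tracing the minimizers.

**Lemma 5.** *SplitJobs returns the optimal cost using $n^{O(m)}$ arithmetic operations and cost evaluations.*

*Proof.* By induction, a finite value $F(Y,x,y)$ is the cost of a solution for $Y$ whose positions on $M_i$ form a chain in $\{u: x_i\prec u\preceq y_i\}$. Indeed, the three chains in Step 2 concatenate. So the returned value is at least the optimum.

Conversely, let $Y$ be a segment whose positions in $\Sigma$ lie in these ranges. We show by induction that $F(Y,x,y)$ is at most the cost of $Y$ in $\Sigma$. This is clear for $|Y|\le1$. Otherwise take $Y_1,Y_2$ from Lemma 4. Let $z_i$ be the last position of $Y_1$ on $M_i$, or $x_i$ if there is none. If $k$ is accepted, obtain $z'$ from $z$ by replacing the entry for its machine with its position. If not, let $z'=z$. The induction hypothesis bounds the two outer terms, and Step 1 bounds the middle one. Taking $Y=\mathcal J$ proves optimality.

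There are at most $n^3+1$ boxes, so $|\mathcal Y|\le(n^3+1)^{2m}$. There are at most $(n^3+2)^m$ profiles. The operation count follows. □

For $\max f_j(T_j)$, some optimal schedule again has all completion times among the numbers $s+q_i$ with $s\in\Theta_i$. This leaves at most $mn^3$ candidate objective values. To test a candidate $\lambda$, replace each due date by the latest such completion time at which the job costs at most $\lambda$. The test fails if some job has no such time. Otherwise it succeeds exactly when the minimum of $\sum U_j$ is zero. Binary search completes the proof of the first main result.

**Theorem 1.** *If the members of $\mathcal F$ are pairwise disjoint, then $\max f_j(T_j)$, $\sum T_j$, $\sum w_jU_j$ and $\sum w_jC_j$ can each be minimized with $n^{O(m)}$ arithmetic operations and cost evaluations. For fixed $m$ this is polynomial time, even when speeds and capacities are part of the input.*

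## 4. Overlapping processing sets

Suppose now that two distinct sets $A,B\in\mathcal F$ intersect. Name them so that $B\not\subseteq A$, and choose machines $M_a\in A\cap B$ and $M_b\in B\setminus A$. We first prove that an assignment problem is hard, and then realize it on the machines.

A *slot system* has slots $1,\dots,N$ and $N$ items. Each slot has a *label*, $a$ or $b$, and may carry one Boolean literal. Each item has a *type*, $A$ or $B$, and a *range*, which is an interval of slots. An item may have a *left mark* if the first slot of its range carries a positive literal. It may have a *right mark* if the last slot carries a negative literal. We require two properties.

(P1) All slots carrying a given variable have the same label. If two variables have the same label, all slots of one precede all slots of the other.

(P2) Items of type $B$ have marks only at $b$-slots.

An *assignment* is a bijection from items to slots that puts every item in its range and every type $A$ item in an $a$-slot. A slot is *triggered* if it receives an item that has a mark there. The assignment is *consistent* if, for every variable $x$, no triggered slot carrying $x$ precedes a triggered slot carrying $\neg x$.

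**Lemma 6.** *It is NP-hard to decide whether a slot system has a consistent assignment.*

*Proof.* We use two known results. Satisfiability is NP-complete for formulas $\Phi$ with at most three literals per clause and a planar variable–clause incidence graph [17]. Every planar graph can be drawn in polynomial time without edge crossings, with all vertices on a horizontal line and each edge crossing that line at most once [18].

Draw the incidence graph of $\Phi$ in this way. If edges leave a vertex downward, reroute them to leave upward and cross the line just to the right of the vertex, using nested detours. Then split each vertex into consecutive points, one for each incident edge.

The line now contains *variable points*, *clause points* and *crossing points*. It cuts the edges into *upper arcs* and *lower arcs*. Each point is an end of exactly one upper arc, and each crossing point is also an end of one lower arc. Two arcs on the same side span nested or disjoint intervals.

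*An equivalent formula.* Introduce a variable $y_e$ for each arc end $e$. For a clause $c$ of $\Phi$ with $k$ points, introduce variables $u_{c,1},\dots,u_{c,k-1}$. The variables of upper arc ends get label $a$. All other variables, including those of $\Phi$, get label $b$. The formula $\Phi'$ has three kinds of clauses.

1. An arc with left end $e$ and right end $e'$ gives the *arc clause* $y_e\vee\neg y_{e'}$. Call $\neg y_e$ the *partner* of $e$, and $y_{e'}$ the partner of $e'$.
2. A variable $x$ of $\Phi$ gives the *guard clause* $x\vee\neg x$.
3. Each point gives a *point clause*. Its only $a$-literal is the partner of its upper arc end. Its $b$-literals are:
   - at a crossing point, the partner of its lower arc end;
   - at a variable point, the literal of $\Phi$ represented by its edge;
   - at the $l$-th of the $k$ points of clause $c$, first $\neg u_{c,l-1}$ if $l>1$, and then $u_{c,l}$ if $l<k$.

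Each new variable occurs once positively and once negatively. Eliminating the $y_e$ along each edge by resolution, and then the $u_{c,l}$, leaves $\Phi$ and the guard clauses. Thus $\Phi'$ is satisfiable if and only if $\Phi$ is.

*The slot system.* A point clause with $h$ literals of label $b$ gets a *cell* of $2h+1$ consecutive slots and $2h+1$ items.

- For each $b$-literal in order, take two adjacent slots: a $b$-slot carrying the literal and an $a$-slot carrying nothing. The $b$-slot comes first if the literal is positive, and second otherwise. A *pair item* of type $B$ has these two slots as its range and is marked at the $b$-slot.
- One more $a$-slot carries the $a$-literal. It is first in the cell if the literal is positive, and last otherwise. One item of type $A$ has the cell as its range and is marked at this slot.
- The other $h$ items have type $B$, have the cell as their range, and are unmarked.

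Arrange the cells in the order of their points.

An arc clause gets two slots, which carry its literals and have their label. The positive one goes just before the cell of the left end, and the negative one just after the cell of the right end. A guard clause gets two slots in the same way, before the first cell and after the last cell of its variable. Between two cells, slots attached to the earlier cell come first.

Each arc or guard clause also gets two items, whose range runs from its first slot to its second. One has both marks and the other has none. They have type $A$ for an upper arc, and type $B$ otherwise.

Property (P2) is immediate. For (P1), group each cell with its attached slots. Each $y_e$ occurs within one group, where it is the only variable of its label. A variable of $\Phi$ is the only $b$-variable in the consecutive groups of its points. The variables $u_{c,l}$ occur in order of $l$.

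*Every assignment puts the items of each clause in the slots of that clause.* The items of a cell cannot leave it, so they fill it. Next treat the upper arcs from the inside outward. Their items can use only $a$-slots. Apart from the arc's own two slots, all $a$-slots in the range belong to cells or to upper arcs nested inside, and are already filled. Finally treat the lower arcs and guards from the inside outward. All other slots in such a range belong to cells, to upper arcs, or to lower arcs and guards nested inside. These too are already filled.

*In every assignment each clause has a triggered slot, and any one of its literals can be made the only triggered one.* For arc and guard clauses, the marked item takes one of the two slots, and either choice is possible. In a cell, the type $A$ item either triggers the $a$-literal or takes the $a$-slot of a pair. In the second case the pair item triggers its $b$-literal. For any of these choices, the other pair items can take their $a$-slots, and the unmarked items can fill the rest.

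If $\Phi'$ is satisfiable, trigger one true literal in each clause. The resulting assignment is consistent.

Conversely, take a consistent assignment. No new variable is triggered with both signs, since its positive slot precedes its negative slot. For a variable $x$ of $\Phi$, the guard provides both its first slot, which is positive, and its last, which is negative. One of the two is triggered, and consistency excludes every trigger of $x$ with the opposite sign. All triggered literals can therefore be made true together, which satisfies $\Phi'$. □

Next, fix arbitrary speeds and capacities. We turn a slot system into a scheduling instance. Machines outside $A\cup B$ are not used, so let $M_1,\dots,M_m$ be those of $A\cup B$.

Choose $p$ so that all $q_i$ are integers, and let $L$ be a common multiple of the $q_i$. Put

$$H=(N+2)L,\qquad \varepsilon=\frac1{2m+1},\qquad \eta=\frac{\varepsilon}{N},\qquad \phi_i=(2i-1)\varepsilon .$$

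The intervals $I_i=[\phi_i,\phi_i+\varepsilon]$ are disjoint and lie in $(0,1)$ in increasing order. Using (P1), number the variables of each label $1,2,\dots$ from left to right.

Machine $M_i$ has *planned batches* $(i,k)$ for $0\le k<H/q_i$. Identify slot $s$, of label $i\in\{a,b\}$, with the planned batch $(i,sL/q_i)$. There are two kinds of jobs.

- Planned batch $(i,k)$ has $K_i$ *residents*, or $K_i-1$ if it is a slot. Their window is $[kq_i+\phi_i,\ (k+1)q_i+\phi_i+\varepsilon]$. Their processing set is $A$ if $M_i\in A$, and $B$ otherwise.
- Each item is a job whose processing set is its type. If its range runs from slot $s$ of label $i$ to slot $s'$ of label $i'$, its window is $[sL+\phi_i+\mu,\ s'L+q_{i'}+\phi_{i'}+\nu]$. Here $\mu=c\eta$ if it has a left mark at variable number $c$, and $\mu=0$ otherwise. Likewise $\nu=(c-1)\eta$ if it has a right mark at variable number $c$, and $\nu=\varepsilon$ otherwise.

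Call a schedule *regular* if it consists of the planned batches, each containing its residents and each slot also containing one item, and $(i,k)$ starts at $kq_i+\phi_i+\delta_{i,k}$ for some *delay* $\delta_{i,k}\in[0,\varepsilon]$.

**Lemma 7.** *A regular on-time schedule exists if and only if the slot system has a consistent assignment.*

*Proof.* The batches of a machine do not overlap exactly when their delays are non-decreasing. Since $1\le q_i\le L$ and $I_i\subset(0,1)$, an item fits no slot outside its range. Within its range, its window imposes only two conditions. A triggered positive slot of variable number $c$ needs delay at least $c\eta$. A triggered negative slot needs delay at most $(c-1)\eta$. So a regular on-time schedule gives a consistent assignment.

Conversely, take a consistent assignment. Give each batch the delay $c\eta$, where $c$ is the largest number of a variable triggered positively in that batch or earlier on its machine. Take $c=0$ if there is none. These delays are non-decreasing and meet the first condition. By (P1) and consistency, they meet the second. □

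**Lemma 8.** *If an on-time schedule exists, then a regular one exists.*

*Proof.* Allow the jobs with processing set $B$ to use all of $A\cup B$. This relaxation is harmless, because a regular schedule for the relaxed instance obeys the original restrictions.

All due dates are below $H+1$, so $M_i$ runs at most $H/q_i$ batches. There are exactly $\sum_iK_iH/q_i$ jobs. Hence $M_i$ runs exactly $H/q_i$ batches, all full. Counting from zero, its $k$-th batch starts at $kq_i$ plus an *offset* in $[0,1)$, and the offsets are non-decreasing in $k$.

The only jobs released before time 1 are the $\sum_iK_i$ residents of the planned batches $(i,0)$. They therefore make up the $m$ first batches. A resident of $(i,0)$ cannot use a machine slower than $M_i$. Counting from the fastest machines to the slowest shows that it uses a machine of exactly the same speed, so its batch has offset in $I_i$.

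The $I_i$ are disjoint, so these $m$ groups of residents share no batch. Each group thus forms the first batch of one machine $M_{\pi(i)}$. The permutation $\pi$ preserves speeds and capacities. It maps $A$ into $A$, and hence onto $A$. We may therefore move the whole sequence of $M_{\pi(i)}$ to $M_i$, for all $i$ at once. Now the first offset of $M_i$ lies in $I_i$.

The only jobs due at time $H$ or later are the residents of the last planned batches. The same counting shows that the last offset of $M_i$ lies in $I_{\sigma(i)}$ for some permutation $\sigma$. Monotonicity gives $\sigma(i)\ge i$ for all $i$, so $\sigma$ is the identity. All offsets of $M_i$ therefore lie in $I_i$, and the batches run at regular times.

It remains to move the residents to their own batches. Treat the batches $\beta=(i,k)$ by non-decreasing $q_i$. Suppose that a resident $j$ of $\beta$ lies in another batch $\alpha$. No other batch of $M_i$ fits its window, so $\alpha$ is on a different machine. The start and end of $\alpha$ lie in the window of $j$ and have fractional parts outside $I_i$. Hence $\alpha$ starts after $\beta$ starts, and ends before $\beta$ ends.

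In particular, $\alpha$ is shorter than $\beta$ and already holds its own residents. Since it also holds $j$, it is a slot. The full batch $\beta$ contains a job $j'$ that is not one of its residents. Exchange $j$ and $j'$. Both stay within their windows.

If $\alpha$ is on $M_a$, then $j'$ is eligible there. If $\alpha$ is on $M_b$, then $j$ does not have processing set $A$. In that case $M_i\notin A$, so $j'$ does not have processing set $A$ either, and is eligible on $M_b$. No resident leaves its own batch, so these exchanges end in a regular schedule. □

The instance has $O(N)$ jobs. Multiplying $p$ and all dates by $1/\eta$ makes them integers of size $O(N^2)$. The problem is in NP, because given the batch sequences we can start every batch as early as possible and check the due dates. Lemmas 6–8 now give the second main result.

**Theorem 2.** *Suppose that two distinct members of $\mathcal F$ intersect. For every fixed choice of positive rational speeds and finite capacities, deciding whether an on-time schedule exists is strongly NP-complete. In particular, minimizing $\max T_j$, $\sum T_j$ or $\sum U_j$ is strongly NP-hard.*

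After scaling, this construction has a job length that grows with $N$. We finally remove this growth for two machines of speed one and capacity one, with $A=\{M_a\}$ and $B=\{M_a,M_b\}$. Let $p=2$.

A planned batch with *nominal start* $t$ is now either *fixed*, with window $[t,t+2]$, or *loose*, with window $[t,t+3]$. Each machine begins with a fixed batch at time 0. Successive nominal starts differ by 2, except that a fixed batch starts 3 after its predecessor. So a *run* of $k$ loose batches between two fixed batches has $2k+1$ time units available.

On $M_i$, plan a fixed batch at time $20s+10$ or $20s+11$, as parity dictates, whenever $s=N$ or $s$ is the last slot of a variable of label $i$. The batch for $s=N$ ends the plan. Identify slot $s$ with the loose batch on its machine whose nominal start is $20s$ or $20s+1$.

Every planned batch that is not a slot has one resident with the same window. Its processing set is $A$ on $M_a$ and $B$ on $M_b$. The window of an item extends from the beginning of its first slot's window to the end of its last slot's window, shortened by 1 at each marked end.

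Call a schedule regular if every planned batch runs in its window and contains its resident or, for a slot, an item. Delays from the nominal starts then lie in $[0,1]$ and are non-decreasing within each run. Different runs are independent. A triggered positive slot needs delay 1, and a triggered negative slot needs delay 0. By (P1), each variable lies in one run, and no run contains two variables. Hence Lemma 7 holds for this instance.

To obtain Lemma 8, take any on-time schedule. All due dates are at most $20N+13$. Up to that time, the residents of $M_a$ leave room on $M_a$ for at most one job inside each $a$-slot window, and for no other job. The residents of the fixed batches of $M_b$ therefore run on $M_b$. They in turn limit $M_b$ to the planned number of jobs in each run. Since there are as many jobs as planned batches, every planned batch is used and runs within its window.

A resident of $M_b$ fits no other batch of $M_b$. If it is displaced, it therefore occupies an $a$-slot $s$, and its own batch holds an item of type $B$. Both jobs run inside the resident's window of length 3, so they overlap in time. Thus $s$ lies in the range of the item. By (P2) the item has no mark at $s$, so the two jobs can be exchanged. Repeating this gives a regular schedule, and proves the following.

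**Theorem 3.** *On two machines of speed one and capacity one, with processing sets $\{M_1\}$ and $\{M_1,M_2\}$, jobs of length 2, and integer release times and due dates, deciding whether an on-time schedule exists is strongly NP-complete.*

Unless P = NP, neither number can be lowered. One machine is polynomial by [8], and length 1 with integer dates is polynomial by [5].

## 5. Conclusions

For a fixed number of uniform batch machines with finite capacities, we classified all fixed families of processing sets with respect to maximum tardiness, total tardiness and the weighted number of tardy jobs. Disjoint families are polynomial, and a single overlap causes strong NP-hardness. This contrasts with the makespan, which is polynomial for every family [1].

The exponent in Theorem 1 must depend on $m$ for $\sum U_j$ unless FPT = W[2] [13], but we have not tried to minimize it. Two cases remain unclassified. One is $\sum w_jC_j$ with overlapping processing sets, since our reductions rely on due dates. The other is overlapping families in which some machines have unbounded capacity, since residents cannot fill such machines.

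## References

[1] S. Li, Efficient algorithms for scheduling equal-length jobs with processing set restrictions on uniform parallel batch machines, arXiv:1708.06048 (2017).

[2] R. L. Graham, E. L. Lawler, J. K. Lenstra, A. H. G. Rinnooy Kan, Optimization and approximation in deterministic sequencing and scheduling: a survey, *Ann. Discrete Math.* 5 (1979), 287–326.

[3] K. Lee, J. Y.-T. Leung, M. L. Pinedo, Scheduling jobs with equal processing times subject to machine eligibility constraints, *J. Sched.* 14 (2011), 27–38.

[4] S. Li, Y. Zhang, Z. Liang, A. J. N. Irangabiye, Optimizing parallel batch scheduling on uniform machines: a focus on equal job durations with varied release dates and sizes, *RAIRO Oper. Res.* 60 (2026), 831–844.

[5] P. Brucker, B. Jurisch, A. Krämer, Complexity of scheduling problems with multi-purpose machines, *Ann. Oper. Res.* 70 (1997), 57–73.

[6] E. M. Arkin, E. B. Silverberg, Scheduling jobs with fixed start and end times, *Discrete Appl. Math.* 18 (1987), 1–8.

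[7] D. Hermelin, Y. Itzhaki, H. Molter, D. Shabtay, Hardness of interval scheduling on unrelated machines, arXiv:2206.12825 (2022).

[8] B. Simons, Multiprocessor scheduling of unit-time jobs with arbitrary release times and deadlines, *SIAM J. Comput.* 12 (1983), 294–299.

[9] A. Condotta, S. Knust, N. V. Shakhlevich, Parallel batch scheduling of equal-length jobs with release and due dates, *J. Sched.* 13 (2010), 463–477.

[10] P. Baptiste, Scheduling equal-length jobs on identical parallel machines, *Discrete Appl. Math.* 103 (2000), 21–32.

[11] P. Baptiste, Batching identical jobs, *Math. Methods Oper. Res.* 52 (2000), 355–367.

[12] P. Baptiste, P. Brucker, S. Knust, V. G. Timkovsky, Ten notes on equal-processing-time scheduling, *4OR* 2 (2004), 111–127.

[13] K. Heeger, H. Molter, Minimizing the number of tardy jobs with uniform processing times on parallel machines, *STACS 2025*, LIPIcs 327, article 47.

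[14] M. I. Dessouky, B. J. Lageweg, J. K. Lenstra, S. L. van de Velde, Scheduling identical jobs on uniform parallel machines, *Stat. Neerl.* 44 (1990), 115–123.

[15] S. A. Kravchenko, F. Werner, Parallel machine problems with equal processing times: a survey, *J. Sched.* 14 (2011), 435–444.

[16] J. Elffers, M. de Weerdt, Scheduling with two non-unit task lengths is NP-complete, arXiv:1412.3095 (2014).

[17] D. Lichtenstein, Planar formulae and their uses, *SIAM J. Comput.* 11 (1982), 329–343.

[18] E. Di Giacomo, W. Didimo, G. Liotta, S. K. Wismath, Curve-constrained drawings of planar graphs, *Comput. Geom.* 30 (2005), 1–23.
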